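\documentclass[pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A short, self-contained proof of the detectability limit for layer-aggregated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small community hidden in a multilayer network can often be found by summing or thresholding the layers and examining the dominant eigenvectors of a modularity matrix. Taylor, Caceres and Mucha located the phase transition for this method: a community of normalized strength $\theta$ has limiting squared overlap $1-\theta^{-2}$ with a dominant eigenvector if $\theta>1$, and zero otherwise. Their derivation quotes the theory of deformed Wigner matrices. We prove the result from elementary linear algebra and probability, without quoting any theorem on random matrices. The main step is a brief argument that the noise spectrum ends at $2$. It evaluates the resolvent of each principal submatrix at a point chosen by that submatrix, so that deleting one node gives a closed inequality. The proof covers both aggregation methods, heterogeneous layers, several communities and the critical point, and it allows the parameters to vary with the network size.
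\end{abstract}

\maketitle

\section{Introduction}

Network data often come in layers, and the layers are often merged before the data are analyzed. Taylor, Caceres and Mucha~\cite{TCM} asked how this affects the detection of small communities. For Erd\H{o}s--R\'enyi layers, they found that a dominant eigenvector of the aggregated modularity matrix localizes onto a planted community once the community exceeds a critical size. Their scaling law for summation and their super-resolution effect for thresholding both follow from one formula for the overlap between eigenvector and community [Eqs.~(10) and (16) of Ref.~\cite{TCM}]. They obtain that formula by quoting results on low-rank perturbations of random matrices~\cite{BGN,CDF}.

The formula is an instance of the Baik--Ben~Arous--P\'ech\'e transition~\cite{BBP}, and its usual proof rests on three theorems. These are the semicircle law, an isotropic law for quadratic forms of the resolvent~\cite{PRS,KY}, and the theorem of F\"uredi and Koml\'os~\cite{FK} that the noise has no outlying eigenvalue, which is classically proved by counting long closed walks. One then finishes with a determinant equation~\cite{BGN} or with spectral measures~\cite{Noiry}. A recent treatment of sparse signals in sparse noise likewise builds on a norm bound and a local law~\cite{DFW}. For Gaussian noise, Peng~\cite{Peng} locates the eigenvalues using Slepian's lemma, nets and the semicircle law. Passing from Gaussian to Bernoulli entries takes a further universality or comparison theorem~\cite{BCSV,Tropp}.

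Here we give a proof that needs none of these results. It involves no counting of walks, no complex analysis and no Gaussian comparison. Its main tool is the formula for how a matrix inverse changes when one node is deleted. We use this formula first to bound the noise spectrum and then to compute the trace of the resolvent. An explicit approximate eigenvector then gives the dominant eigenvalues, and the overlaps are their derivatives.

The part that we believe to be new is the proof of the bound on the noise spectrum (Lemma~\ref{lem:edge}). The general idea of tracking a spectral edge by a bound on the resolvent comes from the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, which has been applied to sample covariance matrices~\cite{SV,CT}. The later steps adapt known devices. The quadratic equation for the trace is classical~\cite{BS}, the approximate eigenvector is the one Peng used for Gaussian noise~\cite{Peng}, and the passage from eigenvalues to overlaps is the Hellmann--Feynman argument, as in Theorem~2.9 of Ref.~\cite{BCSV}.

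Section~\ref{sec:model} describes the model. Section~\ref{sec:proof} states and proves the localization theorem. In Sec.~\ref{sec:limits} we read off the detectability limits, and Sec.~\ref{sec:discussion} discusses the scope of the argument.

\section{Model}\label{sec:model}

\subsection{Network Layers and Planted Communities}

Following Ref.~\cite{TCM}, we consider $L$ undirected layers on $N$ nodes, with self-edges allowed. There are $R$ communities, where $R$ is fixed. Community $r$ occupies a set $\mathcal K_r$ of $K_r$ nodes in a set $\mathcal T_r$ of $T_r$ layers, and the node sets are disjoint. We condition on all these sets. The edges are then independent. An edge of layer $l$ is present with probability $\rho_r$ if both ends lie in $\mathcal K_r$ and $l\in\mathcal T_r$, and with probability $p_l\in(0,1)$ otherwise. We write $S=\bigcup_r\mathcal K_r$, and we let $u_r$ be the indicator vector of $\mathcal K_r$ scaled to unit length.

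\subsection{Aggregated Modularity Matrices}

The layers are merged into one matrix $A$, with entries in $[0,a]$, in either of two ways.
\begin{enumerate}
\item[(i)] \emph{Summation}: $A_{ij}$ is the number of layers containing edge $(i,j)$, and $a=L$.
\item[(ii)] \emph{Thresholding}: $A_{ij}$ indicates whether that number is at least $\tilde L\in\{1,\dots,L\}$, and $a=1$.
\end{enumerate}
Let $\mu_r,\sigma_r^2$ be the mean and variance of an entry inside community $r$, and let $\mu,\sigma^2$ be those of an entry outside the communities. As $N\to\infty$, we assume that
\begin{equation}\label{eq:assume}
\frac{a\log N}{\sigma\sqrt N}\to0,\qquad
\frac{|S|}{N}\max\Big\{1,\frac{\sigma_1^2}{\sigma^2},\dots,\frac{\sigma_R^2}{\sigma^2}\Big\}\to0 .
\end{equation}
For fixed $L$ and $\{p_l\}$, this is just the assumption $\sum_rK_r=o(N)$ of Ref.~\cite{TCM}.

In both cases the rescaled modularity matrix is
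\begin{equation}\label{eq:M}
M=\frac{A-\mu\mathbf 1\mathbf 1^T}{\sigma\sqrt N}=W+\sum_{r=1}^R\theta_ru_ru_r^T,
\qquad
\theta_r=\frac{K_r(\mu_r-\mu)}{\sigma\sqrt N}.
\end{equation}
We call $\theta_r$ the \emph{strength} of community $r$. The noise $W=(A-\E A)/(\sigma\sqrt N)$ has the following properties, and we use no others.
\begin{enumerate}
\item[(W1)] $W$ is symmetric, and its entries on and above the diagonal are independent and centered.
\item[(W2)] $|W_{ij}|\le b$, where $b\log N\to0$.
\item[(W3)] $\E W_{ij}^2=1/N$ unless both $i$ and $j$ lie in $S$. All variances are at most $\tau$, where $\tau\ge1/N$ and $|S|\tau\to0$.
\end{enumerate}

\section{Eigenvector Localization from First Principles}\label{sec:proof}

We order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. ``With high probability'' means with probability tending to one, and $o_P(1)$ denotes a quantity that tends to zero in probability. Define
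\begin{equation}
\phi(\theta)=\begin{cases}\theta+1/\theta,&\theta>1,\\ 2,&\theta\le1,\end{cases}
\qquad\text{so that}\qquad
\phi'(\theta)=\begin{cases}1-1/\theta^2,&\theta>1,\\ 0,&\theta\le1.\end{cases}
\end{equation}
The function $\phi$ is convex, nondecreasing and $1$-Lipschitz, and $\phi'$ is $2$-Lipschitz.

\begin{theorem}
Let $M=W+\sum_{r=1}^R\theta_ru_ru_r^T$, where $W$ satisfies (W1)--(W3), the $u_r$ are deterministic orthonormal vectors supported on $S$, and the real numbers $\theta_1\ge\dots\ge\theta_R$ may depend on $N$ in any way. Let $v_1,\dots,v_R$ be orthonormal eigenvectors for the $R$ largest eigenvalues of $M$, in order. Then for each $r$,
\begin{align}
\lambda_r(M)&=\phi(\theta_r)+o_P(1),\label{eq:values}\\
\sum_{j=1}^R\langle v_j,u_r\rangle^2&=\phi'(\theta_r)+o_P(1),\label{eq:total}\\
\langle v_j,u_r\rangle&=o_P(1)\quad\text{if }\liminf_{N\to\infty}|\theta_j-\theta_r|>0.\label{eq:cross}
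\end{align}
\end{theorem}

In particular, if $\limsup\theta_r\le1$, or if $\theta_r$ stays separated from the other strengths, then
\begin{equation}\label{eq:overlap}
\langle v_r,u_r\rangle^2=\phi'(\theta_r)+o_P(1).
\end{equation}
This is the localization formula of Ref.~\cite{TCM}. When strengths above $1$ are tied, the formula must be read as a statement about eigenspaces, as it is in Ref.~\cite{BGN}. Equations~\eqref{eq:total} and \eqref{eq:cross} then give it for the total overlap with the tied eigenvectors.

We bound the spectrum of $W$ in Sec.~\ref{sec:edge} and deduce the theorem in Sec.~\ref{sec:dominant}. From linear algebra we use Cauchy interlacing, Weyl's inequalities, Ky Fan's maximum principle and block inversion~\cite{HJ}. The last takes the following form. Let $C$ be symmetric, let $x>\lambda_1(C)$, and put $G=(x-C)^{-1}$. Let $G^{(i)}$ be the same resolvent after row and column $i$ of $C$ are deleted, and let $w=(C_{ji})_{j\ne i}$. Pad both with zeros at index $i$. Then
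\begin{equation}\label{eq:schur}
\frac1{G_{ii}}=x-C_{ii}-w^TG^{(i)}w,\qquad
G=G^{(i)}+G_{ii}\,yy^T,\qquad y=e_i+G^{(i)}w .
\end{equation}
Since $Ge_i=G_{ii}y$, and since $G-G^{(i)}$ is positive semidefinite of rank one, it follows that
\begin{equation}\label{eq:schur2}
(G^2)_{ii}=G_{ii}^2\big(1+\|G^{(i)}w\|^2\big),\qquad
0\preceq G^{(i)}\preceq G,\qquad
0\le\tr G-\tr G^{(i)}\le\|G\| .
\end{equation}

\subsection{The Edge of the Noise Spectrum}\label{sec:edge}

\subsubsection{A Tail Bound for Quadratic Forms}

We need one estimate strong enough for a union bound over the nodes. It follows from general concentration inequalities~\cite{KR}, but a standard moment recursion proves it directly.

\begin{lemma}\label{lem:tail}
Fix $t\in(0,1)$ and $\epsilon>0$, and let $n\to\infty$ with $b\log n\to0$. Let $w$ have at most $n$ coordinates, which are independent, centered, bounded by $b$ in absolute value, and of variance at most $1/n$. Then
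\[
\Prob(w^THw>t+\epsilon)=o(1/n),
\]
uniformly over such $w$ and over deterministic $H\succeq0$ with $\max_jH_{jj}\le t$ and $\|H\|\le n^{3/4}$.
\end{lemma}

\begin{proof}
Choose integers $q\ge2$ with $q/\log n\to\infty$ and $q(b+n^{-1/4})\to0$. Put $Z=\|H^{1/2}w\|$ and $f_j=(Hw)_jZ^{2q-2}$. Then $Z^{2q}=\sum_jw_jf_j$ and
\[
\partial f_j/\partial w_j=H_{jj}Z^{2q-2}+(2q-2)(Hw)_j^2Z^{2q-4}\ge0 .
\]
Let $D_j$ be the maximum of this derivative as $w_j$ ranges over $[-b,b]$, with the other coordinates fixed. Both $D_j$ and $f_j|_{w_j=0}$ are independent of $w_j$, so
\[
\E[w_jf_j]=\E\big[w_j(f_j-f_j|_{w_j=0})\big]\le\E[w_j^2D_j]\le\E D_j/n .
\]
Moving $w_j$ within $[-b,b]$ changes $Z$ and $(Hw)_j$ by at most $2b$. Hence
\[
D_j\le t(Z+2b)^{2q-2}+4q\big[(Hw)_j^2+4b^2\big](Z+2b)^{2q-4}.
\]
Sum over $j$, using $\|Hw\|^2\le n^{3/4}Z^2$. With $\zeta=(\E Z^{2q})^{1/(2q)}$ we have $\E(Z+2b)^k\le(\zeta+2b)^k$ for $0\le k\le2q$, and therefore
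\[
\zeta^{2q}\le(t+4qn^{-1/4})(\zeta+2b)^{2q-2}+16qb^2(\zeta+2b)^{2q-4}.
\]
Either $\zeta^2\le t$, or division by $\zeta^{2q-2}$ gives
\[
\zeta^2\le\big(t+4qn^{-1/4}+16qb^2/t\big)\big(1+2b/\sqrt t\big)^{2q}=t+o(1).
\]
Markov's inequality now gives $\Prob(Z^2>t+\epsilon)\le[\zeta^2/(t+\epsilon)]^q=o(1/n)$.
\end{proof}

\subsubsection{Deleting One Node}

A resolvent at a prescribed real point is hard to use before one knows that the point lies outside the spectrum. We avoid this difficulty by letting each submatrix choose its own point.

\begin{lemma}\label{lem:edge}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $\E X_{ij}^2\le1/n$ and $|X_{ij}|\le b$, where $b\log n\to0$. Fix $z>2$. With high probability, $\lambda_1(X)<z$ and every diagonal entry of $(z-X)^{-1}$ is at most $1$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and $\epsilon>0$ with $t+1/t+\epsilon<z$. For a nonempty set $I\subseteq[n]=\{1,\dots,n\}$, let $X_I$ be the principal submatrix on $I$. Call $x>\lambda_1(X_I)$ \emph{admissible for $I$} if $G=(x-X_I)^{-1}$ satisfies
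\begin{equation}\label{eq:admissible}
\max_{i\in I}G_{ii}\le t\qquad\text{and}\qquad\tr G^2\le n^{3/2}.
\end{equation}
Both left-hand sides decrease continuously to zero as $x$ grows, and the second diverges as $x\downarrow\lambda_1(X_I)$. The admissible points therefore form a half-line $[z_I,\infty)$, and one of the two constraints is an equality at $z_I$. Put $H_I=(z_I-X_I)^{-1}$, which depends only on $X_I$. We must show that $z_{[n]}\le z$ with high probability.

Because $0\preceq G^{(i)}\preceq G$, deleting a node preserves admissibility. Thus $z_{I\setminus i}\le z_I$. The resolvent of $X_{I\setminus i}$ and its square both decrease in $x$, so at $x=z_I$ they are dominated by $H_{I\setminus i}$ and $H_{I\setminus i}^2$. With $w_i=(X_{ji})_{j\in I\setminus i}$, Eqs.~\eqref{eq:schur2} and \eqref{eq:schur} give
\begin{align}
(H_I^2)_{ii}&\le t^2\big(1+w_i^TH_{I\setminus i}^2w_i\big),\label{eq:key1}\\
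z_I&\le1/(H_I)_{ii}+b+w_i^TH_{I\setminus i}w_i .\label{eq:key2}
\end{align}
(The quadratic forms are zero if $I=\{i\}$.) Here $w_i$ is independent of $H_{I\setminus i}$.

Let $\alpha=\max_I\E\tr H_I^2$, which is finite by Eq.~\eqref{eq:admissible}. The quadratic form in Eq.~\eqref{eq:key1} has mean at most $\alpha/n$. Summing over $i\in I$ and maximizing over $I$, we obtain
\begin{equation}\label{eq:closed}
\alpha\le t^2(n+\alpha),\qquad\text{that is,}\qquad\alpha\le\frac{t^2n}{1-t^2}.
\end{equation}
By Markov's inequality, $\tr H_{[n]}^2<n^{3/2}$ with high probability. The first constraint is then the tight one, so $(H_{[n]})_{ii}=t$ for some $i$.

By construction, each $H_{[n]\setminus i}$ meets the hypotheses of Lemma~\ref{lem:tail}. We apply that lemma conditionally and take a union bound. With high probability, $w_i^TH_{[n]\setminus i}w_i\le t+\epsilon$ for all $i$. Equation~\eqref{eq:key2} then yields $z_{[n]}\le1/t+b+t+\epsilon<z$ for large $n$.
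\end{proof}

The block $W_S$ of $W$ on $S\times S$ may have variances above $1/N$, so we treat it separately. Given $\epsilon\in(0,1)$, put $n=\lfloor\epsilon^2/\tau\rfloor$. By (W3), $n\to\infty$ and eventually $|S|\le n\le N$. Lemma~\ref{lem:edge} applies to $\pm W_S/\epsilon$, padded with zeros to size $n$, and gives $\|W_S\|\le3\epsilon$ with high probability. It also applies to $W$ with this block set to zero. Hence
\begin{equation}\label{eq:noise}
\|W_S\|=o_P(1),\qquad\lambda_1(W)\le2+o_P(1).
\end{equation}

\subsection{Dominant Eigenvalues and Eigenvectors}\label{sec:dominant}

\subsubsection{The Background Resolvent}

List the nodes of $S$ first and write
\[
W=\begin{pmatrix}W_S&Y^T\\ Y&V\end{pmatrix}.
\]
The blocks $Y$ and $V$ are independent, and their entries have variance $1/N$. The only further probabilistic estimate we need is a second moment.

\begin{lemma}\label{lem:second}
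Let $F$ have $k$ columns and at most $N$ rows, with independent centered entries of variance $1/N$ and absolute value at most $b$. For a deterministic symmetric matrix $H$ and unit vector $u$,
\[
\E\Big\|F^THFu-\frac{\tr H}{N}u\Big\|^2\le\|H\|^2\Big(b^2+\frac{k+1}N\Big).
\]
\end{lemma}

\begin{proof}
Let $\Delta=F^THF-(\tr H/N)\,\mathrm{Id}$. If $j\ne l$, one of these indices differs from $i$, and the corresponding column of $F$ enters $\Delta_{ij}\Delta_{il}$ linearly. This product therefore has mean zero, so $\E\|\Delta u\|^2=\sum_{i,j}u_j^2\,\E\Delta_{ij}^2$. Expanding the squares gives $\E\Delta_{ij}^2=\tr H^2/N^2$ for $i\ne j$, and $\E\Delta_{jj}^2\le(b^2/N+2/N^2)\tr H^2$. Finally, $\tr H^2\le N\|H\|^2$.
\end{proof}

Let $s>1$ be deterministic and bounded away from $1$; it may depend on $N$. Put $z=s+1/s$, and fix $\eta>0$ with $z\ge2+2\eta$. Let $\mathcal E$ be the high-probability event that Lemma~\ref{lem:edge} provides for $V$ at the point $2+\eta$. On $\mathcal E$, the resolvent $G=(z-V)^{-1}$ satisfies $\|G\|\le1/\eta$ and $0<G_{ii}\le1$. We claim that
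\begin{equation}\label{eq:m}
m(z):=\frac{\tr G}{N}=\frac1s+o_P(1).
\end{equation}

Write $m=m(z)$, and let $w_i$ be column $i$ of $V$ without its diagonal entry. By Eq.~\eqref{eq:schur},
\[
1=(z-m-\delta_i)G_{ii},\qquad\delta_i=V_{ii}+w_i^TG^{(i)}w_i-m .
\]
Condition on $V$ with node $i$ deleted, and apply Lemma~\ref{lem:second} with $k=1$. We take $H=G^{(i)}$ if the spectrum of this submatrix lies below $2+\eta$, as it does on $\mathcal E$, and $H=0$ otherwise. With the trace bound in Eq.~\eqref{eq:schur2}, this gives
\[
\E\big[|\delta_i|\mathbf 1_{\mathcal E}\big]\le b+\eta^{-1}\sqrt{b^2+2/N}+(\eta N)^{-1}\to0 .
\]
Sum the identities over the $N-|S|$ indices $i$ and divide by $N$. The result is $m(z-m)=1+o_P(1)$, or equivalently $(m-1/s)(s-m)=o_P(1)$. Since $s-m\ge s-1$ on $\mathcal E$, Eq.~\eqref{eq:m} follows.

Equation~\eqref{eq:m} also shows that the background spectrum reaches $2$. Given $\kappa>0$, fix $1<s_1<s_2$ with $s_1s_2-1<\kappa^2$, and put $z_k=\phi(s_k)$. Then
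\[
\frac1N\sum_j\frac1{(z_1-\lambda_j(V))(z_2-\lambda_j(V))}
=\frac{m(z_1)-m(z_2)}{z_2-z_1}=\frac1{s_1s_2-1}+o_P(1),
\]
and the limit exceeds $\kappa^{-2}$. If $\mathcal E$ holds for $s_1$ and $\lambda_R(V)\le2-\kappa$, then the left-hand side is at most $\kappa^{-2}+R/(N\eta^2)$. This event must therefore have vanishing probability. As $V$ is a principal submatrix of $M$, interlacing gives
\begin{equation}\label{eq:lower}
\lambda_R(M)\ge\lambda_R(V)\ge2-o_P(1).
\end{equation}

\subsubsection{Eigenvalues}

Suppose that $\theta_r\ge1+\epsilon$ for a fixed $\epsilon>0$, and take $s=\theta_r$ above. Regard $u_r$ as a vector indexed by $S$. On $\mathcal E$, block multiplication gives
\begin{equation}\label{eq:trial}
(z-M)\begin{pmatrix}u_r\\ GYu_r\end{pmatrix}
=\begin{pmatrix}u_r/s-Y^TGYu_r-W_Su_r\\ 0\end{pmatrix}.
\end{equation}
The right-hand side has norm $o_P(1)$, by Lemma~\ref{lem:second} applied conditionally on $V$ and by Eqs.~\eqref{eq:m} and \eqref{eq:noise}. The vector on which $z-M$ acts has norm at least $1$. Hence \emph{$M$ has an eigenvalue within $o_P(1)$ of $\phi(\theta_r)$}, whatever the other strengths are.

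For general strengths, fix $\epsilon>0$ and let $M^+$ be the matrix with the raised strengths
\[
\theta_r^+=\max\{\theta_r,1\}+(R+1-r)\epsilon .
\]
The numbers $\phi(\theta_1^+)>\dots>\phi(\theta_R^+)>2$ are separated by gaps of at least $\phi(1+\epsilon)-2$, and $M^+$ has an eigenvalue near each $\phi(\theta_r^+)$. These are its $R$ largest eigenvalues, because $M^+-W$ has rank $R$ and so $\lambda_{R+1}(M^+)\le\lambda_1(W)\le2+o_P(1)$. Since $M\preceq M^+$,
\[
\lambda_r(M)\le\phi(\theta_r^+)+o_P(1)\le\phi(\theta_r)+R\epsilon+o_P(1).
\]

For those $N$ with $\theta_r\le1$, the matching lower bound is Eq.~\eqref{eq:lower}. For those with $\theta_r>1$, raise only $\theta_1,\dots,\theta_r$. This changes $M$ by at most $R\epsilon$ in norm and produces $r$ distinct eigenvalues above $\phi(\theta_r)-o_P(1)$. Thus $\lambda_r(M)\ge\phi(\theta_r)-R\epsilon-o_P(1)$. As $\epsilon$ is arbitrary, Eq.~\eqref{eq:values} is proved.

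\subsubsection{Overlaps}

Fix $r$, and write $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $Q_k=\sum_{j\le k}\langle v_j,u_r\rangle^2$. Ky Fan's principle says that $\Lambda_k(C)$ is the maximum of $\sum_{j\le k}x_j^TCx_j$ over orthonormal $x_1,\dots,x_k$. Choosing $x_j=v_j$ gives, for every real $h$,
\[
hQ_k\le\Lambda_k(M+hu_ru_r^T)-\Lambda_k(M).
\]
Let $c>0$ be fixed, and suppose that $k=R$ or that $\theta_k-\theta_{k+1}\ge c$. For fixed $|h|<c$, adding $h$ to $\theta_r$ does not change which $k$ strengths are largest. Applying Eq.~\eqref{eq:values} to both matrices, we obtain
\[
hQ_k\le\mathbf 1_{r\le k}\big[\phi(\theta_r+h)-\phi(\theta_r)\big]+o_P(1)
\le\mathbf 1_{r\le k}\,h\phi'(\theta_r)+h^2+o_P(1).
\]
Taking $h$ small and of either sign shows that
\begin{equation}\label{eq:Q}
Q_k=\mathbf 1_{r\le k}\,\phi'(\theta_r)+o_P(1).
\end{equation}

The case $k=R$ is Eq.~\eqref{eq:total}. If $|\theta_j-\theta_r|\ge Rc$, then $\theta_k-\theta_{k+1}\ge c$ for some $k$ with $\min\{j,r\}\le k<\max\{j,r\}$. By splitting into finitely many subsequences, we may take $k$ independent of $N$. Now $\langle v_j,u_r\rangle^2$ is at most $Q_k$ when $j\le k<r$, and at most $Q_R-Q_k$ when $r\le k<j$. Both bounds are $o_P(1)$ by Eq.~\eqref{eq:Q}. This proves Eq.~\eqref{eq:cross} and completes the proof of the theorem.\hfill$\square$

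\section{Detectability Limits for Summation and Thresholding}\label{sec:limits}

When $\mu_r>\mu$, Eq.~\eqref{eq:M} reads $\theta_r=K_r/K_r^*$ with $K_r^*=\sigma\sqrt N/(\mu_r-\mu)$. The transition therefore occurs at size $K_r^*$. When $\mu_r\le\mu$, the overlaps in the theorem vanish at every size.

For summation, let $\langle\cdot\rangle$ denote the average over all layers, and let $\bar p_r$ be the average of $p_l$ over $\mathcal T_r$. Then $\sigma^2=L\langle p_l(1-p_l)\rangle$ and $\mu_r-\mu=T_r(\rho_r-\bar p_r)$, so
\begin{equation}
K_r^*=\frac{\sqrt{NL}}{T_r}\,\frac{\sqrt{\langle p_l(1-p_l)\rangle}}{\rho_r-\bar p_r}.
\end{equation}
This is Eq.~(11) of Ref.~\cite{TCM}, with its scaling $\sqrt{NL}/T_r$. There $\bar p_r$ is replaced by $\langle p_l\rangle$, its mean over a uniformly random choice of $\mathcal T_r$. The replacement is exact when the $p_l$ are equal or $T_r=L$. It is asymptotically exact when $T_r\to\infty$ and $\rho_r-\langle p_l\rangle$ stays bounded away from zero. In general, the theorem shows that the realized value $\bar p_r$ governs the overlap.

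For thresholding, let $\hat\rho_r$ and $\hat p$ be the probabilities that an edge appears in at least $\tilde L$ layers, inside community $r$ and outside the communities, respectively. Then $\mu_r=\hat\rho_r$, $\mu=\hat p$ and $\sigma^2=\hat p(1-\hat p)$. The limit is
\begin{equation}
\hat K_r^*=\frac{\sqrt{N\hat p(1-\hat p)}}{\hat\rho_r-\hat p},
\end{equation}
which is Eq.~(18) of Ref.~\cite{TCM}.

Because the parameters may vary with $N$, the theorem also covers cases in which thresholding gains an unbounded factor. For example, plant one clique in both of $L=2$ layers with $p_l=N^{-1/2}\log^2N$, and take $\tilde L=2$. Equation~\eqref{eq:assume} holds for both methods when the clique has $o(N)$ nodes. Summation has the limit $K^*\sim N^{1/4}\log N/\sqrt2$, whereas thresholding has $\hat K^*\sim\log^2N$.

\section{Discussion}\label{sec:discussion}

We have derived the localization transition of Ref.~\cite{TCM}, including the sharp bound on the noise, from block inversion and two estimates for quadratic forms. The main saving comes from the points $z_I$. They make the resolvent bounds true by definition, and they can only decrease when a node is deleted. The absence of outliers then comes down to the inequality $\alpha\le t^2(n+\alpha)$. This is informative exactly when $t<1$, and the edge $2$ appears as the infimum of $t+1/t$.

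Two additions are immediate. First, applying the theorem to $-M$ shows that the $R$ lowest eigenvectors have vanishing overlap with every community of nonnegative strength. Ranking eigenvalues by modulus therefore reveals no further such community. Second, the limits hold almost surely if one allows an inequality of Talagrand~\cite{Talagrand}. It states that a convex $\ell$-Lipschitz function of independent variables in $[-b,b]$ deviates from its median by $\epsilon$ or more with probability at most $4\exp[-\epsilon^2/(16b^2\ell^2)]$. It applies to $\Lambda_k(M)$ with $\ell=\sqrt{2k}$, and the bound is summable in $N$ by (W2). Hence Eq.~\eqref{eq:values} holds almost surely. So do Eqs.~\eqref{eq:total} and \eqref{eq:cross}, which follow from it using countably many values of $h$.

The argument uses the smallness of the communities, so it does not address signals spread over a positive fraction of the nodes. For sparse thresholded networks, Eq.~\eqref{eq:assume} requires $N\hat p\gg\log^2N$. Some lower bound on the density is needed to control the noise, since high-degree nodes create their own outliers once the mean degree falls below a constant multiple of $\log N$~\cite{ADK}. In our proof the factor $\log N$ in (W2) enters only through Lemma~\ref{lem:tail}. It would be interesting to reach $N\hat p\gg\log N$, the range treated for a related model in Ref.~\cite{DFW}, by an equally short argument.

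\begin{thebibliography}{99}

\bibitem{TCM} D. Taylor, R. S. Caceres and P. J. Mucha, \emph{Super-Resolution Community Detection for Layer-Aggregated Multilayer Networks}, Phys. Rev. X {\bf7}, 031056 (2017); arXiv:1609.04376.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, \emph{The Eigenvalues and Eigenvectors of Finite, Low Rank Perturbations of Large Random Matrices}, Adv. Math. {\bf227}, 494 (2011).

\bibitem{CDF} M. Capitaine, C. Donati-Martin and D. F\'eral, \emph{The Largest Eigenvalues of Finite Rank Deformation of Large Wigner Matrices: Convergence and Nonuniversality of the Fluctuations}, Ann. Probab. {\bf37}, 1 (2009).

\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, \emph{Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices}, Ann. Probab. {\bf33}, 1643 (2005).

\bibitem{PRS} A. Pizzo, D. Renfrew and A. Soshnikov, \emph{On Finite Rank Deformations of Wigner Matrices}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf49}, 64 (2013).

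\bibitem{KY} A. Knowles and J. Yin, \emph{The Isotropic Semicircle Law and Deformation of Wigner Matrices}, Comm. Pure Appl. Math. {\bf66}, 1663 (2013).

\bibitem{FK} Z. F\"uredi and J. Koml\'os, \emph{The Eigenvalues of Random Symmetric Matrices}, Combinatorica {\bf1}, 233 (1981).

\bibitem{Noiry} N. Noiry, \emph{Spectral Measures of Spiked Random Matrices}, arXiv:1903.11731 (2019).

\bibitem{DFW} I. Dumitriu, JD Flynn and Z. Wang, \emph{BBP Phase Transition for a Doubly Sparse Deformed Model}, arXiv:2603.04832 (2026).

\bibitem{Peng} M. Peng, \emph{Eigenvalues of Deformed Random Matrices}, arXiv:1205.0572 (2012).

\bibitem{BCSV} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel, \emph{Matrix Concentration Inequalities and Free Probability II. Two-Sided Bounds and Applications}, arXiv:2406.11453 (2024).

\bibitem{Tropp} J. A. Tropp, \emph{Comparison Theorems for the Extreme Eigenvalues of a Random Symmetric Matrix}, arXiv:2603.04365 (2026).

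\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan Sparsifiers}, SIAM J. Comput. {\bf41}, 1704 (2012).

\bibitem{SV} N. Srivastava and R. Vershynin, \emph{Covariance Estimation for Distributions with $2+\varepsilon$ Moments}, Ann. Probab. {\bf41}, 3081 (2013).

\bibitem{CT} D. Chafa\"{\i} and K. Tikhomirov, \emph{On the Convergence of the Extremal Eigenvalues of Empirical Covariance Matrices with Dependence}, Probab. Theory Relat. Fields {\bf170}, 847 (2018).

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. (Springer, 2010).

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. (Cambridge University Press, 2013).

\bibitem{KR} T. Klein and E. Rio, \emph{Concentration around the Mean for Maxima of Empirical Processes}, Ann. Probab. {\bf33}, 1060 (2005).

\bibitem{Talagrand} M. Talagrand, \emph{A New Look at Independence}, Ann. Probab. {\bf24}, 1 (1996).

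\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, \emph{Extremal Eigenvalues of Critical Erd\H{o}s--R\'enyi Graphs}, Ann. Probab. {\bf49}, 1347 (2021).

\end{thebibliography}

\end{document}
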